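# The convex shuffle estimator, and the stimulus orders that stationary noise can imitate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shuffle estimator of Benjamini and Yu separates stimulus-driven variance from autocorrelated noise without modeling the autocorrelation. Its success depends on the order in which the stimuli were shown. We ask which orders allow the separation when the Gaussian noise is known only to be stationary, with no decay of correlations.

We answer this for every balanced design. Let $r$ be the least number of stimuli that depart from a periodic schedule. The minimax risk for the signal variance is $1/(1+r)$, up to constants that depend on neither the number of stimuli nor the number of repeats. Quadratic estimators, including the shuffle estimator for every permutation, can fail to be uniformly consistent even when $r$ is as large as possible. The optimal rate is attained by a nonlinear shuffle, in which a convex function replaces the between-stimulus mean square. Its analysis rests on an exponential inequality that holds whatever the noise correlation.

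*Key words:* Experimental design, explainable variance, minimax risk, random effects, shuffle estimator, Stein's identity.

## 1. Introduction

A model that predicts neural responses from stimuli can only account for the part of the response that the stimuli determine. To measure that part, experimenters show each stimulus several times. The agreement among repeats gives an estimate of the signal variance, and hence a ceiling for prediction accuracy. Correlated noise can also make repeats agree, and the ceiling is then overstated.

Benjamini and Yu (2013) proposed to permute the measurements along a symmetry of the noise, such as time reversal. The noise contributes equally to the original and permuted analyses of variance, so their difference isolates the signal. The resulting *shuffle estimator* is unbiased provided that the permutation mixes the stimuli. For Gaussian data, they proved consistency when the noise dependence decays.

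The stimulus order has an ambiguous role here. When a shuffle fails, the fault may lie with the estimator, or the order may be one that stationary noise can imitate. For instance, if one sequence is played repeatedly without a break, the signal is itself stationary and nothing can distinguish it from noise. In this paper we show that closeness to such a periodic order is the only obstruction, and we quantify it.

### Estimating signal variance under unrestricted stationary noise

Common estimators of the ceiling treat the noise in different repeats as independent [Sahani and Linden (2003); see Lage-Castellanos et al. (2019) and Kay et al. (2025) for later methods]. Sabel and Schmidt-Hieber (2014) estimate a signal scale efficiently when the noise covariance is known. Two results on testing allow unrestricted stationary noise. Pötscher and Preinerstorfer (2018) give conditions on a regression design under which autocorrelation-robust tests have controlled size. Harris (2020) obtains a conservative independence test from time shifts. We know of no earlier minimax rate for the signal variance under a prescribed stimulus order.

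The difficulty is that the noise may concentrate its power at a few unknown frequencies. Quadratic statistics then need not average out. Filtering these frequencies is the natural remedy, but a filter chosen from the data introduces bias. We show that any nonlinear filter that is the gradient of a convex function yields an exactly unbiased estimating equation, with exponential tails. We then build a suitable function from the design.

Section 2 gives the model and defines $r$. Section 3 introduces convex shuffle estimators and states the minimax theorem. Section 4 applies it to prediction ceilings. Section 5 gives examples and shows that quadratic estimators do not suffice, and Section 6 discusses limitations. All proofs are in the supplementary material at the end.

## 2. Preliminaries

### 2.1. A probability model for one recording

There are $m\ge2$ stimuli, each shown $n\ge2$ times, in $T=mn$ trials. Trial $t\in[T]=\{1,\dots,T\}$ shows stimulus $h(t)$, and $S_j=h^{-1}(j)$. The design matrix has entries $X_{tj}=1(h(t)=j)$. We observe
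$$Y=XA+\varepsilon,\qquad A\sim N(0,\sigma_A^2I_m),$$
where $\varepsilon$ is independent of $A$ and is a segment of a centered stationary Gaussian sequence. Its covariance is $\sigma_\varepsilon^2\Sigma$, where $\Sigma$ is an arbitrary, possibly singular, Toeplitz correlation matrix.

Write $|v|$ for the Euclidean norm and $\hat v(\theta)=\sum_tv_te^{it\theta}$. By Herglotz's theorem $v'\Sigma v=\int|\hat v|^2dF$ for a probability measure $F$, so
$$v'\Sigma v\le\|\hat v\|_\infty^2. \tag{2.1}$$

### 2.2. The risk of a design

Let $\tau^2=\sigma_A^2+\sigma_\varepsilon^2>0$ be the variance of a single trial. The minimax risk of the design is
$$R(X)=\inf_{\hat\sigma_A^2}\ \sup_{\sigma_A,\sigma_\varepsilon,\Sigma}\ \frac{\mathbb E(\hat\sigma_A^2-\sigma_A^2)^2}{\tau^4},$$
where the infimum is over all estimators. Throughout, $C$ denotes an absolute constant that may change from line to line.

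### 2.3. Distance from a periodic order

**Definition 1.** Stimulus $j$ is *on period $p$* if $S_j$ is a complete residue class $(a+p\mathbb Z)\cap[T]$, and is *off period $p$* otherwise. The *irregularity* of the design is
$$r=\min_{1\le p\le T}\#\{j:\ j\text{ is off period }p\}.$$

Thus $0\le r\le m$, and $r=0$ exactly when one sequence of the $m$ stimuli is played $n$ times.

## 3. Convex shuffle estimators for the signal variance

We compare two views of the data that have the same noise covariance. Section 3.1 shows that any convex function turns such a comparison into an estimating equation. Sections 3.2 and 3.3 choose the views and the function.

### 3.1. Noise-matched pairs

**Definition 2.** Let $P_0,P_1$ be $N\times T$ matrices with $P_0\Sigma P_0'=P_1\Sigma P_1'$. We call $Y^0=P_0Y$ and $Y^1=P_1Y$ a *noise-matched pair*, and put
$$U=Y^1+Y^0,\qquad D=Y^1-Y^0,\qquad X_a=P_aX,\qquad \Delta=X_1X_1'-X_0X_0'.$$

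**Lemma 1.** *Let $G$ be positive definite with $-G\preceq\Delta\preceq G$. Let $H:\mathbb R^N\to\mathbb R$ be twice continuously differentiable with $0\preceq\nabla^2H\preceq G^{-1}$. Put $V=\nabla H(U)$, $M=\nabla^2H(U)$ and*
$$\delta=D'V-\sigma_A^2\operatorname{tr}(\Delta M).$$
*Then*

(a) $\mathbb E\delta=0$;

(b) *whenever $|x|\sigma_A^2\le1/2$,*
$$\mathbb E\exp\Big\{x\delta-\tfrac{x^2}{2}V'\operatorname{cov}(D)V-x^2\sigma_A^4\operatorname{tr}(GM)\Big\}\le1 .$$

When there is no signal, part (b) is the inequality that would hold if $V$ were independent of $D$, although both are computed from the same data.

The lemma suggests the ratio $D'V/\operatorname{tr}(\Delta M)$. Let $\mathrm{MS}_{\rm bet}(Y)$ be the sample variance of the stimulus averages $\bar Y_j$, and let $P$ be a symmetry of $\Sigma$. With $Y^1=Y$, $Y^0=PY$ and $H=\frac12\mathrm{MS}_{\rm bet}$, the ratio is
$$\frac{\mathrm{MS}_{\rm bet}(Y)-\mathrm{MS}_{\rm bet}(PY)}{1-\alpha},$$
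where $\alpha$ is the mixing constant of Benjamini and Yu. Their estimator is therefore the quadratic case.

### 3.2. Choosing a shift

For an integer $s$, let $I_s=\{t\in[T]:t-s\in[T]\}$. The *shift pair*
$$Y^1=(Y_t)_{t\in I_s},\qquad Y^0=(Y_{t-s})_{t\in I_s}$$
is noise matched for all stationary noise. It is informative when two trials share a stimulus in one view but not in the other.

**Definition 3.** Stimulus $j$ is *exposed at shift $s$* if there are $t,u\in I_s$ with
$$h(t-s)=h(u-s)\quad\text{and}\quad h(t)=j\ne h(u).$$

**Lemma 2.** *If $r\ge1000$, some shift exposes at least $10^{-8}r$ stimuli.*

This is a rigidity statement, in the spirit of theorems that approximate subgroups are close to subgroups [Fournier (1977)]. It matters that it counts stimuli, with a constant free of $n$.

### 3.3. Choosing a convex function

By (2.1), a contrast with a flat Fourier transform has small variance under every stationary noise. We therefore confine $\nabla H$ to a set of flat vectors, much as Huber's (1964) loss confines its derivative to an interval. For a symmetric polytope $\mathcal K$, write $\|u\|_{\mathcal K}=\max_{v\in\mathcal K}u'v$.

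**Lemma 3.** *Suppose that shift $s$ exposes $\kappa\ge1$ stimuli, and consider its shift pair. There are an integer $k\ge\kappa/3$, a symmetric polytope $\mathcal K$ with at most $e^{5k}$ vertices, and $G,H$ as in Lemma 1, all depending only on the design, with the following properties.*

(a) *Every $v\in\mathcal K$ has $\|\hat v\|_\infty\le L\sqrt k$ and $|X_0'v|,|X_1'v|\le8\sqrt k$, where $L$ is an absolute constant. Some $v\in\mathcal K$ has $(X_0+X_1)'v\neq0$.*

(b) *For all $u$, $\nabla H(u)\in\mathcal K$ and $\operatorname{tr}(G\nabla^2H(u))\le26k$.*

(c) *If $\|u\|_{\mathcal K}\le k/10^4$, then $\operatorname{tr}(\Delta\nabla^2H(u))\ge k/2000$.*

**Definition 4.** Take a shift that exposes the most stimuli, and apply Lemma 3. Let $\hat\lambda$ be the smallest number $2^i$, $i\in\mathbb Z$, with $\|U/\hat\lambda\|_{\mathcal K}\le k/10^4$. The *convex shuffle estimator* is
$$\hat\sigma_A^2=\frac{\hat\lambda\,D'\nabla H(U/\hat\lambda)}{\operatorname{tr}\big(\Delta\nabla^2H(U/\hat\lambda)\big)}.$$
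We set $\hat\sigma_A^2=0$ if $r<1000$ or $\|U\|_{\mathcal K}=0$.

**Theorem 1.** *For all $m,n\ge2$ and every design,*
$$\frac1{576(1+r)}\le R(X)\le\frac{C}{1+r}.$$
*The convex shuffle estimator attains the upper bound.*

**Remarks.**

1. Along any sequence of designs, uniformly consistent estimation is possible if and only if $r\to\infty$.
2. The estimator uses no knowledge of $\Sigma$, $\sigma_\varepsilon$ or $\tau$.
3. The lower bound needs only white noise plus periodic noise. Allowing all other stationary spectra costs at most a constant factor.

## 4. Evaluating prediction without decay of correlations

Let $\mathrm{Corr}^2[f^*]$ be the squared sample correlation between $(A_j)$ and $(\bar Y_j)$. This is the accuracy that the ideal prediction rule achieves on the collected data. Without decay of correlations it need not concentrate around a constant, because a single oscillation of random amplitude can dominate the noise. Its realized value can still be estimated. Let $\hat\omega^2$ be $\hat\sigma_A^2/\mathrm{MS}_{\rm bet}(Y)$, truncated to $[0,1]$.

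**Corollary 1.** *For every design, every stationary Gaussian noise and $\sigma_A>0$,*
$$\mathbb E\big|\hat\omega^2-\mathrm{Corr}^2[f^*]\big|\le\frac{C\,\tau^2}{\sigma_A^2\sqrt{1+r}}.$$

## 5. Examples

### 5.1. Nearly periodic orders

Start from a periodic order and derange $q\le m/2$ stimuli in the last repeat. Exactly $q$ stimuli are off period $m$, and at least $m-q$ are off any other period. Hence $r=q$ and $R(X)\asymp1/(1+q)$, however long the recording.

In the order $1,2,\dots,m,2,3,\dots,m,1$ with $m\ge3$, the matrix $XX'$ is not Toeplitz, so $\sigma_A^2$ is identifiable. But stimuli $3,\dots,m-1$ are on period $m-1$. Thus $r\le3$, and no estimator is uniformly consistent.

### 5.2. Segmented orders

Suppose that the recording consists of at least three segments of length $\ell$, and that no stimulus appears in two segments. A stimulus on period $p$ would have $p<\ell$ and a span exceeding $T-2p$, which forces $T<3\ell$. Hence $r=m$ and $R(X)\asymp1/m$, whatever the order within segments.

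Call such a design a *template design* if all segments follow the same pattern, each with its own stimuli. The simplest is $1,1,2,2,3,3,\dots$, with $\ell=2$.

**Theorem 2.** *For every template design and every matrix $Q$,*
$$\sup_{\sigma_A,\sigma_\varepsilon,\Sigma}\frac{\mathbb E(Y'QY-\sigma_A^2)^2}{\tau^4}\ge\frac1{(2\ell+1)^2}.$$

As segments are added, the minimax risk tends to zero like $1/m$, while the risk of every quadratic estimator stays bounded below. This covers the method of moments, the shuffle estimator for any permutation, and all weighted averages of shuffle estimators.

### 5.3. Non-Gaussian noise

Theorem 1 is false for general stationary noise. Continue a template design indefinitely in both directions with fresh stimuli, and shift its unit-variance signal by a uniform element of $\{0,\dots,\ell-1\}$. The result is a strictly stationary sequence. Used as noise with $\sigma_A=0$, it has the law of a pure signal with probability $1/\ell$. Since $y^2+(y-1)^2\ge1/2$, every estimator has worst-case risk at least $1/(2\ell+2)$, although $r=m$.

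## 6. Discussion

Under stationary Gaussian noise, one integer determines the worst-case accuracy of a design. Comparing the data with a shifted copy is always enough to reach that accuracy, provided that the comparison may be nonlinear.

The estimator is a theoretical construction. Its polytope has exponentially many vertices, its constants are far too large for practice, and we have not applied it to data. Lemma 1 holds for any convex function with bounded Hessian, so it can also be used to study computable versions. Our proofs use Gaussian effects $A_j$, which the unbiasedness of the original shuffle estimator does not require.

### Choice of design

Randomization is not needed for the optimal rate: it is enough that a fixed fraction of the stimuli be off every period. Replaying one sequence is appropriate only if something beyond stationarity is known, such as independence between repeats. We measured error relative to the single-trial variance $\tau^2$. A loss adapted to weak signals should reward additional repeats and distinguish among designs with equal $r$, and we leave that question open.

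## Supplementary material: proofs

### A. Proof of Lemma 1

Write $U=B_Uz$ and $D=B_Dz$ with $z$ standard normal. Because the noise covariances match, the symmetric part of $B_UB_D'$ is
$$\operatorname{cov}(Y^1)-\operatorname{cov}(Y^0)=\sigma_A^2\Delta.$$
Since $M$ is symmetric, (a) follows from Gaussian integration by parts [Stein (1981)].

For (b) we change variables, as in Ramer (1974) and Üstünel and Zakai (2000). Let $\Phi(z)=z-xB_D'\nabla H(B_Uz)$. For any $0\preceq M\preceq G^{-1}$, put $S=x\sigma_A^2M^{1/2}\Delta M^{1/2}$, so that $\|S\|\le1/2$. Then
$$\det(I-xB_D'MB_U)=\det(I-xM^{1/2}B_UB_D'M^{1/2})\ge\det(I-S)>0. \tag{A.1}$$
The inequality holds because the middle matrix is $I-S$ plus a skew-symmetric matrix, and $\det(I+E)\ge1$ for skew-symmetric $E$.

We have $\Phi(z)-\Phi(z')=(I-xB_D'\bar MB_U)(z-z')$, where $\bar M$ is an average of Hessians. By (A.1), $\Phi$ is injective with positive Jacobian. If $\phi$ is the standard normal density, then $\int\phi(\Phi)\det\nabla\Phi\le1$, and therefore
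$$\mathbb E\Big[\exp\big\{xD'V-\tfrac{x^2}2V'\operatorname{cov}(D)V\big\}\det(I-S)\Big]\le1.$$
Next, $\log\det(I-S)\ge-\operatorname{tr}S-\operatorname{tr}S^2$. Finally, $\operatorname{tr}(\Delta M\Delta M)\le\operatorname{tr}(GM)$, because $G^{1/2}MG^{1/2}$ and $G^{-1/2}\Delta G^{-1/2}$ are contractions and the first is positive semidefinite. This gives (b). ∎

### B. Proof of Lemma 2

Let $\kappa$ be the largest number of stimuli exposed at one shift. Since $m\ge r\ge1000$, we may assume $\kappa\le10^{-8}m$.

*Step 1: for some $p$, at most $m/100$ stimuli are off period $p$.*

Call an ordered pair of trials $(a,t)$ *bad* if $h(t)$ is exposed at $t-a$ or $h(a)$ is exposed at $a-t$. If $(a,t)$ is not bad, Definition 3 gives
$$h(a+d)=h(a)\iff h(t+d)=h(t)\qquad\text{whenever }a+d,\ t+d\in[T].\tag{B.1}$$
There are fewer than $2T$ shifts, and the stimuli exposed at each occupy at most $\kappa n$ trials. So there are at most $4T\kappa n\le4\cdot10^{-8}T^2$ bad pairs.

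Put $b=\lfloor T/1000\rfloor\ge T/2000$. There are at most $b^2$ bad pairs, so for some $a\le b$ the set $\mathcal B=\{t:(a,t)\text{ is bad}\}$ has at most $b$ elements. Define
$$F(t)=\{0\le d\le T-t:h(t+d)=h(t)\},\qquad \Lambda=F(a).$$
By (B.1),
$$F(t)=\Lambda\cap[0,T-t]\qquad\text{for }t>b,\ t\notin\mathcal B.\tag{B.2}$$

At least $T/2$ trials are not the last presentation of their stimulus, so one of them exceeds $4b$ and lies outside $\mathcal B$. Hence $\Lambda$ has a least positive element $p<T-4b$. Choose $t\in(b,4b]$ with $t,t+p\notin\mathcal B$, which excludes at most $2b$ of the $3b$ candidates.

Then $F(t)=\{0\}\cup(p+F(t+p))$. By (B.2), an integer $0<d\le T-t$ lies in $\Lambda$ exactly when $d-p$ does. So $\Lambda$ agrees with $p\mathbb Z$ on $[0,T-t]$. Using (B.2) again, for all but $5b$ trials $t'$, the later presentations of $h(t')$ are exactly $t'+p,t'+2p,\dots$ in $[T]$.

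Reversing time gives the same statement for earlier presentations, with some period $p'$. There are at least $T/2>10b$ pairs of consecutive presentations of a stimulus. In one of them the first trial obeys the forward rule and the second obeys the backward rule, so $p=p'$. Thus all but $10b\le T/100$ trials belong to stimuli on period $p$.

*Step 2: $\kappa\ge r/5$.*

Let $q$ be the number of stimuli off period $p$, so $r\le q\le m/100$. Call a residue class modulo $p$ *regular* if it equals some $S_j$. Every class has at least $n-1\ge n/2$ elements, so at most $2q\le m/50$ classes are not regular. In particular $0.99m\le p\le1.01m$.

Let $\nu=\lfloor m/4\rfloor$, and take trials $t,u$ with $|t-u|\le p$. Call $s\in[-\nu,\nu]$ *admissible* if $t+s,u+s\in[T]$ and $t+s$ lies in a regular class. Since $T-1-p\ge2\nu$, at least $\nu+1$ consecutive values of $s$ keep both trials in $[T]$. They put $t+s$ in distinct classes. So at least $\nu+1-m/50\ge\frac25(2\nu+1)$ shifts are admissible.

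An off-period stimulus $j$ is of one of two types.

(i) $S_j$ is not a union of classes. Then there are $t\in S_j$ and $u=t\pm p\in[T]\setminus S_j$. For admissible $s$ we have $h(t+s)=h(u+s)$, so $j$ is exposed at $-s$.

(ii) $S_j$ is a union of at least two classes. Then $n=2$ and $S_j=\{t,u\}$ consists of two singleton classes, so $|t-u|<p$. For admissible $s$ we have $h(t+s)\ne h(u+s)$, so $h(t+s)$ is exposed at $s$. For fixed $s$, different $j$ give different classes and thus different exposed stimuli.

One type contains at least $q/2$ stimuli. Averaging over $s$ gives $\kappa\ge q/5\ge r/5$. ∎

### C. Proof of Lemma 3

Index the coordinates of the shift pair by $1,\dots,N$. We first show that a Gaussian contrast can be made flat by a small change. The idea goes back to de Leeuw, Kahane and Katznelson (1977). The truncation by outer functions is a standard device, used for example by Bourgain (1984).

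**Lemma 4.** *Let $w\in\mathbb R^N$ be centered Gaussian with independent coordinates and $\mathbb E|w|^2\le k$. For every $L>0$ there is a random vector $v$, a function of $w$ and of independent randomness, with $\|\hat v\|_\infty\le L\sqrt k$ and*
$$\mathbb E|X_a'(v-w)|^2\le2880\,k/L^2,\qquad a=0,1.$$

*Proof.* Norms on the circle use normalized measure. Let $f$ be a trigonometric polynomial with frequencies in $[0,d]$, and let $y>0$. Let $\psi$ be the outer function with $|\psi|=\min(1,y/|f|)$ and $\psi(0)=\exp\{-\int\log^+(|f|/y)\}$. Then
$$\|1-\psi\|_2^2\le2(1-\psi(0))\le2\int\log^+(|f|/y)\le\frac{\|f\|_4^4}{2y^4}.$$
Splitting according to whether $|f|\le y$ gives $\|f-f\psi\|_2^2\le5\|f\|_4^4/y^2$.

The function $f\psi$ is bounded by $y$ and has only nonnegative frequencies. Convolve it with a de la Vallée Poussin kernel of $L^1$ norm at most 3, whose coefficients lie in $[0,1]$, equal 1 on $[-d,d]$ and vanish outside $[-2d,2d]$. This convolution fixes $f$. We obtain a polynomial with frequencies in $[0,2d]$, bounded by $3y$, at squared distance at most $5\|f\|_4^4/y^2$ from $f$.

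Now let $\zeta=w+i\tilde w$, with $\tilde w$ an independent copy of $w$. Write $\hat\zeta=f_1+f_2$, where $f_1$ has the lowest $\lceil N/2\rceil$ frequencies. Apply the construction with $d=\lceil N/2\rceil-1$ to $f_1$ after translating frequencies, and to $f_2$ after reflecting them. Both results have frequencies in $[1,N]$.

The values $f_i(\theta)$ are circular complex Gaussians whose variances sum to at most $2k$. Hence $\mathbb E(\|f_1\|_4^4+\|f_2\|_4^4)\le8k^2$. Taking $y=L\sqrt k/6$ gives
$$\mathbb E\operatorname{dist}(\zeta,\mathcal F)^2\le2880\,k/L^2,\qquad\mathcal F=\{z\in\mathbb C^N:\|\hat z\|_\infty\le L\sqrt k\}.$$

Let $\zeta+c$ be the Euclidean projection of $\zeta$ onto $\mathcal F$, and put $v=w+\operatorname{Re}c$. Then $\|\hat v\|_\infty\le L\sqrt k$. Both $\mathcal F$ and the law of $\zeta$ are invariant under the maps $(z_t)\mapsto(e^{it\theta}z_t)$, so the law of $c$ is invariant too. Therefore $\mathbb Ec_tc_u=0$ for all $t,u$, and $\mathbb Ec_t\bar c_u=0$ for $t\ne u$. The second-moment matrix of $\operatorname{Re}c$ is thus diagonal. Since $X_aX_a'$ has unit diagonal, $\mathbb E|X_a'\operatorname{Re}c|^2\le\mathbb E|c|^2$. ∎

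*Step 1: contrasts.* Join $h(t)$ and $h(u)$ by an edge whenever $t,u$ are as in Definition 3. This graph has no isolated vertex among the $\kappa$ exposed stimuli. A minimal edge cover therefore partitions them into stars.

Within each star, pair up the leaves, and pair any leftover leaf with the center. This gives $k\ge\kappa/3$ disjoint pairs $\{a_i,b_i\}$, each joined by a path of length at most two.

An edge supplies a difference of two coordinate vectors. It is annihilated by $X_0'$, and $X_1'$ maps it to the difference of the edge's endpoints. Summing along the paths gives an $N\times k$ matrix $W$, whose columns are signed sums of at most four coordinate vectors, with
$$X_0'W=0,\qquad X_1'W=J,\qquad J'J=2I_k.$$
Here $J$ has columns $e_{a_i}-e_{b_i}$.

*Step 2: the polytope.* Let $\eta=10^{-5}$. Let $\Omega$ be the set of $\xi\in\mathbb R^k$ with $|\xi|\le5\sqrt k$ for which some $v=v(\xi)$ satisfies
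$$\|\hat v\|_\infty\le L\sqrt k,\qquad|X_0'v|\le\eta\sqrt k,\qquad|X_1'v-J\xi|\le\eta\sqrt k.\tag{C.1}$$
This set is compact and contains 0.

For $z\sim N(0,I_k)$, the vector $Wz$ is a sum of four vectors that each satisfy the hypothesis of Lemma 4. Flatten each at level $L/4$ and add the results. By Markov's inequality, a large absolute constant $L$ gives $\mathbb P(z\notin\Omega)\le2/25$. Since $\mathbb E|z|^4\le3k^2$,
$$\mathbb E\max_{\xi\in\Omega}z'\xi\ge\mathbb E\big[|z|^21(z\in\Omega)\big]\ge k-k\sqrt{6/25}\ge k/2.$$

Take a $(\sqrt k/4)$-net $\Omega_0\subset\Omega$ with at most $41^k$ points, so that $\mathbb E\max_{\Omega_0}z'\xi\ge k/4$. Define
$$\mathcal K=\operatorname{conv}\{\pm v(\xi):\xi\in\Omega_0\}.$$
It has at most $e^{5k}$ vertices, and (C.1) gives the bounds in (a). The Gaussian maximal inequality yields, for every centered Gaussian vector $Z$,
$$\mathbb E\|Z\|_{\mathcal K}\le\sqrt{10k}\ \max_{v\in\mathcal K}\operatorname{sd}(v'Z).\tag{C.2}$$

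Let $z_1\sim N(0,I_m)$, so that $J'z_1\sim N(0,2I_k)$. Applying the same maximal inequality to the errors $X_1'v(\xi)-J\xi$ gives
$$\mathbb E\|X_1z_1\|_{\mathcal K}\ge\sqrt2\,k/4-\sqrt{10}\,\eta k\ge k/3.\tag{C.3}$$
By (C.2) and (C.3), some $v\in\mathcal K$ has $|X_1'v|\ge\sqrt k/10>|X_0'v|$. This completes (a).

*Step 3: the function.* Put $G_0=X_0X_0'+\rho I$, with $\rho>0$ so small that $v'G_0v\le2\eta^2k$ on $\mathcal K$. Put $G_1=X_1X_1'$ and $G=G_0+G_1$. Then $-G\preceq\Delta\preceq G$ and $\Delta\succeq G-2G_0$. Also $v'Gv\le65k$ on $\mathcal K$.

Let $g=g_0+g_1$ with independent $g_a\sim N(0,G_a)$, and define
$$H_0(u)=\max_{v\in\mathcal K}\big\{u'v-\tfrac12v'Gv\big\},\qquad H(u)=\mathbb EH_0(u+g).$$
The function $H_0$ is convex, and its gradient is the maximizer, a Lipschitz function of $u$ with values in $\mathcal K$. Moreover, $\frac12u'G^{-1}u-H_0(u)$ is half the squared $G$-distance from $G^{-1}u$ to $\mathcal K$, so it is convex as well. Hence $H$ is smooth, $\nabla H\in\mathcal K$ and $0\preceq\nabla^2H\preceq G^{-1}$.

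Integration by parts gives $\operatorname{tr}(G_a\nabla^2H(u))=\mathbb E\,g_a'\nabla H_0(u+g)$. By (C.2),
$$\operatorname{tr}(G\nabla^2H(u))\le\mathbb E\|g\|_{\mathcal K}\le26k,\qquad\operatorname{tr}(G_0\nabla^2H(u))\le\mathbb E\|g_0\|_{\mathcal K}\le5\eta k.$$
This proves (b).

For (c), note that $H_0(0)=0$ and that $H_0$ is 1-Lipschitz for $\|\cdot\|_{\mathcal K}$. By convexity,
$$\operatorname{tr}(G\nabla^2H(u))=\mathbb E\,g'\nabla H_0(u+g)\ge\mathbb EH_0(u+g)-H_0(u)\ge\mathbb EH_0(g)-2\|u\|_{\mathcal K}.$$
Jensen's inequality and (C.3) give $\mathbb E\|g\|_{\mathcal K}\ge k/3$. Restricting the maximum in $H_0$ to $\beta\mathcal K$ with $\beta=1/195$ yields
$$\mathbb EH_0(g)\ge\beta k/3-65\beta^2k/2=k/1170.$$
If $\|u\|_{\mathcal K}\le k/10^4$, we conclude that
$$\operatorname{tr}(\Delta\nabla^2H(u))\ge k\big(1/1170-2\cdot10^{-4}-10\eta\big)\ge k/2000.\qquad∎$$

### D. Proof of Theorem 1

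*Upper bound.* The estimator 0 has risk at most 1, which settles $r<1000$. Otherwise Lemmas 2 and 3 give $k\ge10^{-8}r/3$, and it suffices to bound the risk by $C/k$. By (2.1) and Lemma 3(a),
$$\operatorname{var}(v'U),\ \operatorname{var}(v'D)\le C\tau^2k\qquad(v\in\mathcal K).\tag{D.1}$$

Fix $\lambda>0$, and let $\delta_\lambda$ be the variable $\delta$ of Lemma 1 for the function $\lambda^2H(\cdot/\lambda)$. Its gradient lies in $\lambda\mathcal K$, and its Hessian is $\nabla^2H(\cdot/\lambda)$. Lemma 1(b), Lemma 3(b) and (D.1) give
$$\mathbb Ee^{x\delta_\lambda}\le\exp\{Cx^2k\tau^2(\lambda+\tau)^2\}\qquad\text{for }|x|\le1/(2\tau^2).$$
Taking $x=\pm1/\{2\sqrt k\,\tau(\lambda+\tau)\}$ shows that
$$(\mathbb E\delta_\lambda^4)^{1/2}\le Ck\tau^2(\lambda+\tau)^2.$$

Let $Z=10^4\|U\|_{\mathcal K}/k$. If $Z=0$ almost surely, Lemma 3(a) forces $\sigma_A=0$, and the estimator is exact. Otherwise $Z>0$ almost surely, and $\hat\lambda/2<Z\le\hat\lambda$. On the event $\hat\lambda=\lambda$, Lemma 3(c) gives $|\hat\sigma_A^2-\sigma_A^2|\le2000|\delta_\lambda|/k$. By the Cauchy–Schwarz inequality,
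$$\mathbb E(\hat\sigma_A^2-\sigma_A^2)^2\le\frac{C\tau^2}{k}\sum_{\lambda\in2^{\mathbb Z}}(\lambda+\tau)^2\,\mathbb P(\hat\lambda=\lambda)^{1/2}.\tag{D.2}$$

The median $\mu>0$ of $Z$ satisfies $\mu\le2\mathbb EZ\le C\tau$, by (C.2) and (D.1). We use the S-inequality of Latała and Oleszkiewicz (1999), in the following form. Let $Z$ be a seminorm of a centered Gaussian vector with median $\mu>0$. Let $z$ be standard normal, and let $q_0$ be the median of $|z|$. Then
$$\mathbb P(Z\le y\mu)\le\mathbb P(|z|\le yq_0)\quad(0\le y\le1),\qquad\mathbb P(Z>y\mu)\le\mathbb P(|z|>yq_0)\quad(y\ge1).$$
Thus $\mathbb P(\hat\lambda=\lambda)\le\lambda/\mu$ for $\lambda\le\mu$, and $\mathbb P(\hat\lambda=\lambda)\le2\exp\{-q_0^2\lambda^2/(8\mu^2)\}$ for $\lambda\ge2\mu$. The sum in (D.2) is at most $C(\mu+\tau)^2\le C\tau^2$, as required.

*Lower bound.* Let $p$ attain the minimum in Definition 1, taking $p=1$ if $r=m$. Let $\Gamma_{tu}=1(t\equiv u\bmod p)$, the covariance of a stationary periodic sequence.

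We claim that $\operatorname{rank}(XX'-\Gamma)\le3r$. If $r=m$, the rank is at most $m+1$. If $r<m$, the on-period stimuli cancel against their classes. The other classes cover $rn$ trials and each has at least $n/2$ elements, so there are at most $2r$ of them. The claim follows.

Let $x=1/(2\sqrt{1+r})$, and consider the covariances
$$C_0=XX'+(\Gamma+I),\qquad C_1=(1+x)XX'+\big((1-x)\Gamma+I\big).$$
Both belong to the model with $\tau^2=3$, and their signal variances differ by $x$. The matrix $C_0^{-1/2}(C_1-C_0)C_0^{-1/2}$ has rank at most $3r$ and eigenvalues $\gamma_i\in[-x,x]$. The Kullback–Leibler divergence is therefore
$$\tfrac12\sum_i\{\gamma_i-\log(1+\gamma_i)\}\le3rx^2/2\le3/8.$$
By Pinsker's inequality, the total variation distance is at most $1/2$. Le Cam's two-point bound gives a mean squared error of at least $x^2/16$ under one of the two laws. Dividing by $\tau^4=9$ finishes the proof. ∎

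### E. Proof of Corollary 1

Let $s_A^2$ and $s_\varepsilon^2$ be the sample variances of $(A_j)$ and of the averaged noise $(\bar\varepsilon_j)$. Let $\gamma$ be the angle between these two vectors after centering. Then
$$\mathrm{Corr}^2[f^*]\cdot\mathrm{MS}_{\rm bet}=(s_A+s_\varepsilon\cos\gamma)^2.$$
By rotation invariance of $A$, we have $\mathbb E(\cos^2\gamma\mid s_A,\varepsilon)=1/(m-1)$. Also $\mathbb Es_\varepsilon^2\le2\sigma_\varepsilon^2$ and $\operatorname{var}(s_A^2)=2\sigma_A^4/(m-1)$. Hence
$$\mathbb E\big|\mathrm{Corr}^2[f^*]\cdot\mathrm{MS}_{\rm bet}-\sigma_A^2\big|\le C\tau^2/\sqrt m.$$

Translating a symmetric convex set cannot increase its centered Gaussian measure [Anderson (1955)]. Conditioning on $\varepsilon$ therefore gives
$$\mathbb P(\mathrm{MS}_{\rm bet}\le\sigma_A^2/2)\le\mathbb P(s_A^2\le\sigma_A^2/2)\le8/(m-1).$$
On this event the error is at most 1. Off it, the error is at most $2|\hat\sigma_A^2-\mathrm{Corr}^2[f^*]\cdot\mathrm{MS}_{\rm bet}|/\sigma_A^2$. The result follows from Theorem 1 and $r\le m$. ∎

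### F. Proof of Theorem 2

We may take $Q$ symmetric. Let $R$ be its worst-case risk, and put $\chi_\theta=(e^{it\theta})_t$.

Take $\sigma_A=0$, and let the noise be the sum of two independent Gaussian sinusoids, each of variance $1/2$, at frequencies $\theta$ and $\varphi$. Their covariances satisfy $C_\theta\succeq\frac14\chi_\theta\chi_\theta^*$ and $C_\varphi\succeq\frac14\chi_\varphi\chi_\varphi^*$. Therefore
$$R\ge\operatorname{var}(Y'QY)\ge4\operatorname{tr}(QC_\theta QC_\varphi)\ge\tfrac14|\chi_\theta^*Q\chi_\varphi|^2\qquad\text{for all }\theta,\varphi.\tag{F.1}$$
Taking $\sigma_A=1$ and $\sigma_\varepsilon=0$ instead gives $\operatorname{tr}(QXX')\ge1-\sqrt R$.

Write $t=\ell b+y$ with $1\le y\le\ell$. For each of the $\ell/n$ stimuli $j$ of the first segment, put $f_{j,\theta}(t)=e^{ib\theta}1(y\in S_j)$. Then
$$XX'=\sum_j\frac1{2\pi}\int_0^{2\pi}f_{j,\theta}f_{j,\theta}^*\,d\theta.$$
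The sequence $e^{-it\theta/\ell}f_{j,\theta}(t)$ is $\ell$-periodic with mean square $n/\ell$. By Parseval's identity and the Cauchy–Schwarz inequality, $f_{j,\theta}$ is a combination of $\ell$ vectors $\chi_\varphi$ whose coefficients have absolute sum at most $\sqrt n$.

By (F.1), $|f_{j,\theta}^*Qf_{j,\theta}|\le2n\sqrt R$. Hence $1-\sqrt R\le\operatorname{tr}(QXX')\le2\ell\sqrt R$, which is the claim. ∎

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170–176.

Benjamini, Y. and Yu, B. (2013). The shuffle estimator for explainable variance in fMRI experiments. *Ann. Appl. Stat.* **7** 2007–2033.

Bourgain, J. (1984). New Banach space properties of the disc algebra and $H^\infty$. *Acta Math.* **152** 1–48.

de Leeuw, K., Kahane, J.-P. and Katznelson, Y. (1977). Sur les coefficients de Fourier des fonctions continues. *C. R. Acad. Sci. Paris* **285** A1001–A1003.

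Fournier, J. J. F. (1977). Sharpness in Young's inequality for convolution. *Pacific J. Math.* **72** 383–397.

Harris, K. D. (2020). A shift test for independence in generic time series. arXiv:2012.06862.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

Kay, K., Prince, J. S., Gebhart, T., Tuckute, G., Zhou, J., Naselaris, T. et al. (2025). Disentangling signal and noise in neural responses through generative modeling. *PLoS Comput. Biol.* **21** e1012092.

Lage-Castellanos, A., Valente, G., Formisano, E. and De Martino, F. (2019). Methods for computing the maximum performance of computational models of fMRI responses. *PLoS Comput. Biol.* **15** e1006397.

Latała, R. and Oleszkiewicz, K. (1999). Gaussian measures of dilatations of convex symmetric sets. *Ann. Probab.* **27** 1922–1938.

Pötscher, B. M. and Preinerstorfer, D. (2018). Controlling the size of autocorrelation robust tests. *J. Econometrics* **207** 406–431.

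Ramer, R. (1974). On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* **15** 166–187.

Sabel, T. and Schmidt-Hieber, J. (2014). Asymptotically efficient estimation of a scale parameter in Gaussian time series and closed-form expressions for the Fisher information. *Bernoulli* **20** 747–774.

Sahani, M. and Linden, J. F. (2003). How linear are auditory cortical responses? In *Advances in Neural Information Processing Systems* **15**.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

Üstünel, A. S. and Zakai, M. (2000). *Transformation of Measure on Wiener Space*. Springer, Berlin.
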